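\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bJ}{\mathbf J}
\newcommand{\bB}{\mathbf B}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bP}{\mathbf P_D}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\br}{\mathbf r}\newcommand{\ba}{\mathbf a}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}\newcommand{\D}{\mathbb D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\arccot}{arccot}
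\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{A Sharp Limit on Spectral Deflation of GMRES\\
for Doubly Dominant M-Matrices\\ and Divergence-Free Convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds are given for the size of the deflation space that Spillane and Szyld proposed for weighted and preconditioned GMRES. Let $\bA$ be a real positive definite matrix with nonpositive off-diagonal entries and nonnegative row and column sums. Let $\bM$ and $\bN$ be its symmetric and skew-symmetric parts, and write the eigenvalues of the pencil $(\ii\bN,\bM)$ as $\cot\beta_1\ge\dots\ge\cot\beta_n$, with $0<\beta_j<\pi$. We prove that $\beta_{j+k-1}\le k\beta_j$. Jordan blocks and their direct sums give equality for $j=1$ and for $k=2$. It follows that orthogonal deflation of any $m$ vectors, with any Hermitian positive definite preconditioner that is also the weight, cannot raise the guaranteed one-step decrease of the squared relative residual above $(m+1)^2\sin^2\beta_1$. An analogous eigenvalue inequality holds in every dimension for Dirichlet convection-diffusion-reaction operators with divergence-free convection and nonnegative reaction, uniformly in the coefficients. The proofs rest on a new family of area-preserving branched maps of the disc.
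\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about how much deflation can help in solving
\[
\bA\bx=\mathbf b,\qquad \bA=\bM+\bN\in\R^{n\times n},
\]
where $\bN$ is skew-symmetric and $\bM$ is symmetric positive definite. Such an $\bA$ is called positive definite (pd).

Building on \cite{Sp}, Spillane and Szyld \cite{SS} analyzed weighted, preconditioned and deflated GMRES (WPD-GMRES). They take a Hermitian positive definite (hpd) preconditioner $\bH$, use it as the weight, and deflate the eigenvectors of $\bN\bz=\lambda\bM\bz$ with $|\lambda|>\tau$. Each iteration then multiplies the squared residual norm by at most $1-\theta$, where
\begin{equation}\label{eq:SS}
\theta\ge\frac{1}{\kappa(\bH\bM)\,(1+\tau^2)}.
\end{equation}
Polynomial bounds for the same deflation space were added in \cite{SS2}.

The price of a small $\tau$ is the number $m$ of deflated vectors. The method would be at its best if a few large eigenvalues were separated from the others by a wide gap. It is observed in \cite{SS} that the convection-diffusion example there has no such gap, and the only estimate offered for it concerns the spectral radius $\rho=\rho(\bM^{-1}\bN)$. For a general pd matrix nothing more can be said, since any set of imaginary conjugate pairs can occur.

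We show that for a standard class of matrices the favorable situation never arises. Call a real pd matrix \emph{doubly dominant} if its off-diagonal entries are nonpositive and its row and column sums are nonnegative. Upwind finite volume schemes with two-point diffusion fluxes and a divergence-free velocity produce such matrices. Write the eigenvalues of the pencil as $-\ii\cot\beta_j$, with $0<\beta_1\le\dots\le\beta_n<\pi$. Our main result, in Section~\ref{sec:main}, is that every doubly dominant matrix satisfies
\begin{equation}\label{eq:main}
\beta_{j+k-1}\le k\,\beta_j .
\end{equation}
For these matrices, three consequences follow.
\begin{itemize}
\item Reaching a threshold $\tau\le\rho$ takes $m\ge 2\sqrt{(1+\rho^2)/(1+\tau^2)}-2$ eigenvectors.
\item Consecutive moduli of the eigenvalues of $\bM^{-1}\bA$ never differ by a factor larger than~$2$.
\item No orthogonal deflation of $m$ vectors, with any hpd $\bH$ as preconditioner and weight, gives $\theta>(m+1)^2/(1+\rho^2)$.
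\end{itemize}
The Jordan block with entries $\pm1$ gives equality in \eqref{eq:main} for $j=1$ and every $k\le n$. Section~\ref{sec:CDR} proves the counterpart of \eqref{eq:main} for the differential operator. Its constant does not depend on the domain, the dimension, the flow or the contrast of the viscosity.

Earlier work on this pencil is of other kinds. Upper bounds for convection-diffusion problems are given in \cite{Sp}, and convergence estimates in terms of Laplace eigenvalues in \cite{FKLR}. For constant viscosity in the plane the pencil is related to commutators of singular integrals, whose singular values cannot decay quickly in the asymptotic sense \cite{JW,FSZ}. For Markov generators, sector bounds go back to \cite{DD}. The skew form is read as the area of polygons in \cite{OIK}, in order to bound the largest eigenvalue from above, and we use that interpretation too. In form, \eqref{eq:main} is closest to the bound $E_k\le k^2E_1$ of Ashbaugh and Benguria \cite{AB} for one-dimensional Dirichlet Schr\"odinger operators with nonnegative potential. We know of no earlier inequality between different eigenvalues of the pencil that holds throughout either of our two classes.

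The idea of the proof is to compose an eigenvector with a map of the plane that preserves area and stretches squared lengths by at most $k$. This leaves the skew form essentially unchanged and multiplies the symmetric form by at most $k$. We need enough such maps to meet $k-1$ orthogonality conditions, and Section~\ref{sec:maps} constructs them. Choosing a test function from a family by a topological argument goes back to Hersch \cite{He}. Bonk and Lang \cite{BL} changed the angles of flat sectors to obtain sharp bi-Lipschitz parametrizations of surfaces. We use that device, but we also need a constant Jacobian and continuous dependence on the branch points.

\section{Preliminaries}

Let $\bA$ be real and pd. Since $\ii\bN$ is Hermitian, there is an $\bM$-orthonormal basis with
\[
\ii\bN\bz_j=\mu_j\bM\bz_j,\qquad \rho=\mu_1\ge\dots\ge\mu_n .
\]
Conjugation shows that $\mu_{n+1-j}=-\mu_j$, and we take $\bz_{n+1-j}=\bar\bz_j$ when $\mu_j>0$. We set
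\[
\beta_j=\arccot\mu_j\in(0,\pi),\qquad \sigma_j=|1-\ii\mu_j|=1/\sin\beta_j,
\]
and $\beta_j=\pi$ for $j>n$. The deflation space of \cite{SS} is
$\mathcal Z_\tau=\operatorname{span}\{\bz_j:|\mu_j|>\tau\}$, for $\tau>0$. Its dimension is even.

A doubly dominant matrix is described by a weighted directed graph on $\{0,1,\dots,n\}$. Put $c_{xy}=-a_{xy}$ for distinct $x,y\ge1$. Let $c_{x0}$ be the sum of row $x$, let $c_{0y}$ be the sum of column $y$, and put $c_{xx}=0$. All weights are nonnegative, and
\begin{equation}\label{eq:balance}
\sum_yc_{xy}=\sum_yc_{yx}\qquad\text{for every }x .
\end{equation}
With $u_0=0$ we have $\bu^*\bA\bu=\sum_{x,y}c_{xy}\bar u_x(u_x-u_y)$. Taking real and imaginary parts and using \eqref{eq:balance},
\begin{equation}\label{eq:forms}
\bu^*\bM\bu=\frac12\sum_{x,y}c_{xy}|u_y-u_x|^2,\qquad
\bu^*(\ii\bN)\bu=\sum_{x,y}c_{xy}\im(\bar u_xu_y).
\end{equation}

\subsection{Weighted and Deflated GMRES}

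Let $\mathbb K=\R$ or $\C$, let $\bH\in\mathbb K^{n\times n}$ be hpd, and let $\bY,\bZ\in\mathbb K^{n\times m}$ with $m<n$. We always assume that $\bY^*\bA\bZ$ and $\bY^*\bH^{-1}\bZ$ are nonsingular, which are the non-breakdown conditions of \cite{SS}. The deflation operator is
\[
\bP=\bI-\bA\bZ(\bY^*\bA\bZ)^{-1}\bY^* .
\]
The deflation is called \emph{orthogonal} if $\bY=\bH\bA\bZ$, in which case $\bP$ is an $\bH$-orthogonal projection. WPD-GMRES is GMRES in the $\bH$ inner product, applied to the restriction $\bB$ of $\bP\bA\bH$ to $\range(\bP)$. The quantity in \eqref{eq:SS} is
\[
\theta=\min_{\by\in\range(\bP)\setminus\{\mathbf 0\}}
\frac{|\langle\bB\by,\by\rangle_\bH|^2}{\|\bB\by\|_\bH^2\,\|\by\|_\bH^2}.
\]
Thus $1-\theta$ is exactly the worst ratio $\|\br_1\|_\bH^2/\|\br_0\|_\bH^2$. For a single step, the maximum over the residual and the minimum over the step length can be exchanged, over either field \cite{AP,Jo}. This gives
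\begin{equation}\label{eq:minimax}
1-\theta=\min_{\xi\in\mathbb K}\|\bI-\xi\bB\|_\bH^2 .
\end{equation}

\section{A family of area-preserving maps}\label{sec:maps}

We identify $\C$ with $\R^2$ and write $\D$ for the open unit disc.

\begin{definition}
Let $k\ge1$ be an integer. A map $f:\overline\D\to\C$ is \emph{$k$-admissible} if $f(0)=0$,
\[
|f(x)-f(y)|^2\le k\,|x-y|^2\ \text{ for all }x,y,\qquad\text{and}\qquad \det Df=1\ \text{ a.e.}
\]
\end{definition}

The basic example is $W_k/\sqrt k$, where $W_s(te^{\ii\vartheta})=te^{\ii s\vartheta}$. The next theorem says that $k$-admissible maps can satisfy as many linear conditions as the polynomials of degree at most $k$ that vanish at $0$.

\begin{theorem}\label{th:maps}
Let $\mathcal X$ be the space of bounded continuous complex functions on a topological space, with the supremum norm. Let $E\subset\mathcal X$ be a subspace of dimension $j\ge1$, let $k\ge1$ be an integer, and let $0<\delta<1$. For any $j+k-2$ bounded linear functionals on $\mathcal X$, there are $u\in E$ with $\|u\|_\infty=\delta$ and a $k$-admissible map $f$ such that all the functionals vanish at $f\circ u$.
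\end{theorem}

To prove it, we change the metric of the plane one cone point at a time and then unfold the resulting surface onto $\C$.

\subsection{Stretching a flat metric about a point}

\begin{definition}
A \emph{cone plane of size $S\ge1$} is a geodesic metric $d$ on $\C$ with the following properties.
\begin{enumerate}
\item $|x-y|\le d(x,y)\le S|x-y|$ for all $x,y$.
\item Near each point $x$, the metric is that of a Euclidean cone with apex $x$ and total angle $2\pi(1+\omega(x))$. The \emph{excess} $\omega$ is nonnegative and has finite support.
\item The metric tensor $G=D\varphi^TD\varphi$ satisfies $\det G=S^2$ a.e. Here $\varphi$ is any orientation-preserving local isometry from $(\C,d)$ to the Euclidean plane.
\end{enumerate}
\end{definition}

The charts $\varphi$ are bi-Lipschitz, so $G$ is defined a.e.\ and $I\le G\le S^2I$. A cone plane is complete, simply connected and locally CAT(0). By the Cartan--Hadamard theorem, two points are joined by exactly one local geodesic, which is the shortest path \cite[II.1.4, II.3.14 and II.4.1]{BH}. A curve is a local geodesic if and only if it is straight away from the cone points and makes an angle of at least $\pi$ on both sides at each cone point.

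\begin{lemma}\label{lem:stretch}
Let $d$ be a cone plane of size $S$, let $p\in\C$ and $s\ge1$, and put $r=d(p,\cdot)$. Then $|G^{-1/2}\nabla r|=1$ a.e., and there is a cone plane $d'$ of size $sS$ with
\begin{equation}\label{eq:stretch}
G'=s^2G-(s^2-1)\nabla r\,\nabla r^T,\qquad \omega'=s\,\omega+(s-1)\mathbf 1_{\{p\}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\{p\}\cup\operatorname{supp}\omega$. For $q\in Q\setminus\{p\}$, let $I_q$ be the set of directions at $q$ that prolong the geodesic from $p$ to $q$. It is a closed arc of length $2\pi\omega(q)$. Let $I_p$ be the circle of all directions at $p$, of length $2\pi(1+\omega(p))$.

From each $q\in Q$ and in each direction of $I_q$, draw the straight line until it meets $Q$, or forever if it does not. Geodesics from $p$ are unique, so every point outside $Q$ lies on exactly one of these lines, and only finitely many lines end in $Q$. Mark those lines and the lines given by the endpoints of the arcs $I_q$. Mark finitely many more, so that the marked directions cut each $I_q$ into open arcs shorter than $\pi/s$. Let $\Gamma$ be the union of $Q$ and the marked lines. It is a finite graph with straight edges, and it has measure zero.

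The lines from one of the open arcs never meet $Q$ again. They therefore sweep out an open set that is isometric, in its path metric, to an infinite planar sector. In polar coordinates $(t,\vartheta)$ about its apex $q$, the metric is $dt^2+t^2d\vartheta^2$ and $r=d(p,q)+t$. In particular $|G^{-1/2}\nabla r|=1$ there. These sectors are disjoint and fill $\C\setminus\Gamma$. So $(\C,d)$ is obtained from finitely many closed planar sectors by gluing intervals of their boundary rays isometrically.

Widen every sector by the map $(t,\vartheta)\mapsto(t,s\vartheta)$. This is an isometry on the boundary rays, so the same gluing produces a flat surface with cone points. Let $d'$ be its path metric, transported back to $\C$. On each sector the new metric is $dt^2+s^2t^2d\vartheta^2$. This gives the formula for $G'$, together with $\det G'=s^2\det G$ and $d\le d'\le sd$.

The total angle at a point of $\Gamma$ is a sum of apex angles, which are multiplied by $s$, and of straight angles $\pi$ along boundary rays, which are unchanged. It therefore increases by $(s-1)|I_q|$ at $q\in Q$ and stays the same elsewhere. This is the formula for $\omega'$.
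\end{proof}

We call $d'$ the \emph{stretch of $d$ about $p$ by $s$}. It does not depend on the additional marked lines, and it equals $d$ when $s=1$.

Let $U$ be a Euclidean disc in which $\omega$ takes only integer values. At a cone point of $U$ the map $(t,\vartheta)\mapsto te^{\ii\vartheta}$ is single valued. Local charts can thus be continued along every path in $U$, and since $U$ is simply connected they yield a \emph{developing map} $f:U\to\C$. It is unique up to an orientation-preserving rigid motion, it is $S$-Lipschitz, and
\begin{equation}\label{eq:dev}
Df^TDf=G,\qquad \det Df=S\qquad\text{a.e.}
\end{equation}
Conversely, any Lipschitz map $f$ on $U$ satisfying \eqref{eq:dev} is a developing map. Indeed, in a chart its derivative is a rotation a.e. It is then holomorphic with $|f'|=1$, and so it is a rigid motion in that chart.

\subsection{Moving the branch points}

Fix a continuous function $w:[0,\infty]\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Let $\widehat\C$ be the Riemann sphere. For $\zeta=(\zeta_1,\dots,\zeta_{k-1})\in\widehat\C^{k-1}$ put
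\[
w_i=w(|\zeta_i|),\qquad S_i=1+w_i+\dots+w_{k-1},\qquad S_k=1,\qquad s_i=S_i/S_{i+1}.
\]
Start from the Euclidean plane. For $i=1,\dots,k-1$ in turn, stretch the current metric about $\zeta_i$ by $s_i$, doing nothing if $w_i=0$. By Lemma~\ref{lem:stretch}, the final cone plane $d_\zeta$ has size $S_1\le k$ and excess
\[
\sum_i(s_i-1)S_{i+1}\mathbf 1_{\{\zeta_i\}}=\sum_iw_i\mathbf 1_{\{\zeta_i\}} .
\]
This is integer valued in $\D$. So $d_\zeta$ has a developing map $f$ on $\D$ with $f(0)=0$, unique up to a factor of modulus one. By \eqref{eq:dev}, $f/\sqrt{S_1}$ extends to a $k$-admissible map. We denote by $L_\zeta$ the complex line that it spans in $C(\overline\D)$.

\begin{lemma}\label{lem:cont}
The line $L_\zeta$ depends continuously on $\zeta\in\widehat\C^{k-1}$.
\end{lemma}

\begin{proof}
Let $\zeta^l\to\zeta$. After any fixed number of steps, denote the metrics by $d_l$ and $d$, and their tensors by $G_l$ and $G$. All sizes are at most $k$. We first draw two conclusions from the hypothesis
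\begin{equation}\label{eq:conv}
G_l\to G\ \text{ in measure on bounded sets.}
\end{equation}

\emph{(a) Developing maps converge.} Let $U$ be a disc in which all the excesses are integers, and let $f_l$ be developing maps that vanish at its center. A subsequence converges uniformly to some $f$, with $Df_l\to Df$ weakly. The identity
\[
\det Df=\partial_1(f^1\partial_2f^2)-\partial_2(f^1\partial_1f^2)
\]
shows that the Jacobians converge weakly too, so $\det Df=\sqrt{\det G}$. The rotations $Df_l\,G_l^{-1/2}$ converge weakly to $Df\,G^{-1/2}$. This matrix is then a.e.\ a multiple of a rotation, and its determinant is one. Hence $f$ satisfies \eqref{eq:dev} and is a developing map of $d$.

\emph{(b) Distances converge.} Every subsequence of $d_l$ has a further subsequence converging locally uniformly to a geodesic metric $d_\infty$, with the same bi-Lipschitz bounds. Let $F$ be the set of finite components of $\zeta$. A closed disc $U$ that avoids $F$ contains no cone point of $d$, and none of $d_l$ for large $l$. If $y$ and $z$ are close enough to its center, the bi-Lipschitz bounds keep the geodesics between them in $U$. Then $d_l(y,z)=|f_l(y)-f_l(z)|$, and (a) gives $d_\infty(y,z)=d(y,z)$. A geodesic of either metric meets $F$ finitely often, so it has the same length in both. Hence $d_\infty=d$, and $d_l\to d$ locally uniformly.

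We now prove \eqref{eq:conv} by induction on the number of steps. It is trivial at the start. Assume it before step $i$. If $w_i=0$, the stretching factors tend to one, and \eqref{eq:stretch} shows that \eqref{eq:conv} persists. Otherwise $\zeta_i$ is finite, and by (b) the functions $r_l=d_l(\zeta_i^l,\cdot)$ converge locally uniformly to $r=d(\zeta_i,\cdot)$. The unit vector fields $G_l^{-1/2}\nabla r_l$ then converge weakly to the unit vector field $G^{-1/2}\nabla r$. Their $L^2$ norms on a bounded set are all equal, so they converge strongly there. By \eqref{eq:stretch}, the property \eqref{eq:conv} again persists.

After the last step, (a) with $U=\D$ shows that every subsequence of the normalized developing maps has a limit point, and that each limit point spans $L_\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:maps}]
Put $D=j+k-2$ and assume $D\ge1$, since otherwise there is nothing to prove. By Lemma~\ref{lem:cont}, the lines $L_\zeta$ form a line bundle over $\widehat\C^{k-1}$. The construction commutes with rotations: if $f\in L_\zeta$ and $|c|=1$, then $f(\bar c\,\cdot)\in L_{c\zeta}$.

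Let $\Sigma=\{u\in E:\|u\|_\infty=\delta\}$. The unit circle acts freely on $\Sigma\times\widehat\C^{k-1}$ by $(u,\zeta)\mapsto(cu,c\zeta)$. Let $\mathcal B$ be the quotient. Identifying $(u,\zeta,f)$ with $(cu,c\zeta,f(\bar c\,\cdot))$ gives a line bundle $\mathcal L$ over $\mathcal B$. The evaluation $(u,\zeta,f)\mapsto f\circ u$ is well defined and continuous on $\mathcal L$, and linear on its fibers. The given functionals therefore define a section of $(\mathcal L^*)^{\oplus D}$, and a zero of this section proves the theorem. We show that the Euler class $c_1(\mathcal L^*)^D$ is not zero.

Associate with $(u,\zeta)$ the lines $\ell_0=\C u\subset E$ and $\ell_i=\C(u,-\zeta_i)\subset E\oplus\C$, with $\ell_i=\C(0,1)$ if $\zeta_i=\infty$. This identifies $\mathcal B$ with
\[
\{(\ell_0,\dots,\ell_{k-1})\in\mathbb P(E)\times\mathbb P(E\oplus\C)^{k-1}:\ \ell_i\subset\ell_0\oplus\C\},
\]
a smooth projective variety of dimension $D$. Let $\mathcal T$ be the line bundle with fiber $\ell_0\otimes\dots\otimes\ell_{k-1}$. The number $c_1(\mathcal T^*)^D[\mathcal B]$ is the degree of $\mathcal B$ in the Segre embedding, so it is positive. It remains to check that $c_1(\mathcal L)=c_1(\mathcal T)$ in rational cohomology.

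The space $\mathcal B$ is a bundle over $\mathbb P(E)$ with fiber $\widehat\C^{k-1}$, and $\zeta=(\infty,\dots,\infty)$ is a section. Base and fiber are simply connected. Hence $H_2(\mathcal B)$ is generated by $H_2$ of this section and by the $k-1$ coordinate spheres of one fiber.

On the section the metric is Euclidean and $L_\zeta$ is spanned by the identity map. Both $\mathcal L$ and $\mathcal T$ restrict there to the tautological bundle $\C u$.

On a coordinate sphere only one component $\zeta_i=p$ varies, and the others equal $\infty$. There is a single stretch, by $s=1+w(|p|)$. The line $L_\zeta$ is spanned by
\begin{align*}
f_0(z)&=W_2(z-p)-W_2(-p) &&\text{for }|p|\le1,\\
f_\infty(z)&=-p\,\bigl[W_s(1-z/p)-1\bigr] &&\text{for }|p|\ge1,
\end{align*}
where $W_s$ uses the principal argument, and $f_\infty(z)=z$ for $|p|\ge2$. On $|p|=1$ we have $W_2(z-p)=p^2W_2(1-z/p)$, so $f_0=-p\,f_\infty$. The corresponding generators of $\ell_i$ satisfy $(u,-p)=-p\,(-u/p,1)$, and the other factors of $\mathcal T$ are constant. The two bundles have the same transition function, which completes the proof.
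\end{proof}

We also need the fact that admissible maps preserve the area enclosed by a cycle. For a $k$-admissible $f$, let $f_\varepsilon$ be its mollification, shifted so that $f_\varepsilon(0)=0$. On any smaller disc and for small $\varepsilon$, it is smooth and $\sqrt k$-Lipschitz, and it converges uniformly to $f$.

\begin{lemma}\label{lem:area}
Let $T$ be a finite $\R^2$-valued measure with compact support in $\D$, acting on $1$-forms. Assume that $T(d\phi)=0$ for all smooth $\phi$. Then for every $k$-admissible $f$,
\[
\lim_{\varepsilon\to0}T\bigl(\im(\bar f_\varepsilon\,df_\varepsilon)\bigr)=T\bigl(\im(\bar z\,dz)\bigr).
\]
\end{lemma}

\begin{proof}
The measure is divergence free, so it is the rotated gradient of a function $\chi$ of bounded variation that vanishes outside a smaller disc. In particular $\chi\in L^1$, and $T(\psi)=\int\chi\,d\psi$ for smooth $1$-forms $\psi$. The two expressions in the statement are $2\int\chi\det Df_\varepsilon$ and $2\int\chi$. Since $\det Df_\varepsilon\to1$ boundedly and a.e., the claim follows.
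\end{proof}

\section{The case of doubly dominant matrices}\label{sec:main}

The following is the main result of the paper.

\begin{theorem}\label{th:main}
Let $\bA$ be doubly dominant. Then $\beta_{j+k-1}\le k\beta_j$ for all integers $j,k\ge1$.
\end{theorem}

The proof uses the Hermitian forms
\[
q_\beta(\bu)=\cot\beta\;\bu^*\bM\bu-\bu^*(\ii\bN)\bu,\qquad 0<\beta<\pi .
\]
Note that $q_\beta(\bz_j)=\cot\beta-\cot\beta_j$, which is negative exactly when $\beta>\beta_j$. The contribution of one edge to $q_\beta$ is the minimum of an integral over paths.

\begin{lemma}\label{lem:edge}
Let $0<\beta<\pi$ and $a,b\in\C$. Every Lipschitz path $\gamma:[0,1]\to\C$ from $a$ to $b$ satisfies
\[
\frac12\cot\beta\,|b-a|^2-\im(\bar ab)\le\int_0^1\Bigl(\frac{|\gamma'|^2}{2\beta}-\im(\bar\gamma\gamma')\Bigr)dt .
\]
Equality holds for the circular arc $\gamma(t)=a+(b-a)(e^{2\ii\beta t}-1)/(e^{2\ii\beta}-1)$.
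\end{lemma}

\begin{proof}
The arc solves the Euler--Lagrange equation $\gamma''=2\ii\beta\gamma'$. Adding to it a path $\eta$ that vanishes at both ends therefore increases the integral by its value at $\eta$. In terms of Fourier coefficients this value is
$\sum_l\bigl(2\pi^2l^2/\beta-2\pi l\bigr)|\hat\eta_l|^2\ge0$. For the arc itself,
\[
|\gamma'|=\frac{\beta\,|b-a|}{\sin\beta},\qquad
\int_0^1\im(\bar\gamma\gamma')\,dt=\im(\bar ab)+\frac{2\beta-\sin2\beta}{4\sin^2\beta}\,|b-a|^2,
\]
which gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $k\beta_j\ge\pi$ there is nothing to prove. Otherwise fix $\beta$ with $\beta_j<\beta<\pi/k$. The form $q_\beta$ is negative definite on $E=\operatorname{span}\{\bz_1,\dots,\bz_j\}$.

View vectors as functions on $\{1,\dots,n\}$. Apply Theorem~\ref{th:maps} with $\delta=\frac14\sin\beta$ and the functionals $\bv\mapsto\bz_l^*\bM\bv$ for $l\le\min(n,j+k-2)$, completed by zero functionals if necessary. We obtain $\bu\in E\setminus\{\mathbf 0\}$ and a $k$-admissible $f$ such that the vector $\bv$ with entries $v_x=f(u_x)$ is $\bM$-orthogonal to all these $\bz_l$. The formula also holds at $x=0$, because $f(0)=0$.

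Let $\gamma_{xy}$ be the arc of Lemma~\ref{lem:edge} from $u_x$ to $u_y$, for the angle $\beta$. It satisfies $|\gamma_{xy}|\le\delta+2\delta/\sin\beta\le3/4$. Put
\[
T(\psi)=\sum_{x,y}c_{xy}\int_{\gamma_{xy}}\psi,\qquad
\mathcal E=\sum_{x,y}c_{xy}\int_0^1|\gamma_{xy}'|^2dt .
\]
By \eqref{eq:balance}, $T$ vanishes on exact forms. By \eqref{eq:forms} and the equality case of Lemma~\ref{lem:edge},
\[
q_\beta(\bu)=\frac{\mathcal E}{2\beta}-T\bigl(\im(\bar z\,dz)\bigr).
\]
Now use the inequality of Lemma~\ref{lem:edge}, with the angle $k\beta$ and the paths $f_\varepsilon\circ\gamma_{xy}$. It gives
\[
q_{k\beta}(f_\varepsilon\circ\bu)\le\frac{k\,\mathcal E}{2k\beta}-T\bigl(\im(\bar f_\varepsilon\,df_\varepsilon)\bigr).
\]
Letting $\varepsilon\to0$ and applying Lemma~\ref{lem:area}, we obtain $q_{k\beta}(\bv)\le q_\beta(\bu)<0$.

The vector $\bv$ is a combination of the $\bz_l$ with $l\ge j+k-1$, so $q_{k\beta}$ is negative on at least one of them. Hence $j+k-1\le n$ and $\beta_{j+k-1}<k\beta$. Let $\beta$ decrease to $\beta_j$.
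\end{proof}

\begin{corollary}\label{cor:size}
Let $\bA$ be doubly dominant.
\begin{enumerate}
\item If $j+k-1\le n$ and $\mu_{j+k-1}\ge0$, then $\sigma_{j+k-1}\ge\sigma_j/k$.
\item For $0<\tau\le\rho$,
\[
\dim\mathcal Z_\tau\ \ge\ 2\,\frac{\arccot\tau}{\arccot\rho}-2\ \ge\ 2\sqrt{\frac{1+\rho^2}{1+\tau^2}}-2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $0<y\le x\le\pi/2$ we have $\sin x/\sin y\le x/y$. This and Theorem~\ref{th:main} give the first claim. If $\dim\mathcal Z_\tau=2p$, then $\mu_{p+1}\le\tau$. So $\arccot\tau\le\beta_{p+1}\le(p+1)\arccot\rho$, and the second claim follows from the same inequality for the sine.
\end{proof}

\begin{remark}
The convection need not be small relative to the mesh. If $\bM+\bN/P$ is doubly dominant for some $P>0$, then Theorem~\ref{th:main} holds for the angles $\arccot(\mu_j/P)$. For a centered scheme, $P$ plays the role of the mesh P\'eclet number.
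\end{remark}

\section{Limits on the convergence of WPD-GMRES}

The next theorem complements \eqref{eq:SS}. It covers every hpd preconditioner and every deflation space.

\begin{theorem}\label{th:theta}
Let $\bA$ be doubly dominant, let $\bH$ be hpd and equal to the weight, and deflate $m$ vectors. Then
\begin{equation}\label{eq:theta}
\theta\le\sin^2\Bigl(\min\Bigl\{k\arccot\rho,\frac\pi2\Bigr\}\Bigr)\le\frac{k^2}{1+\rho^2},
\end{equation}
where
\begin{enumerate}
\item $k=m/2+1$ if the deflation is orthogonal and $\range(\bZ)=\mathcal Z_\tau$,
\item $k=m+1$ if the deflation is orthogonal and $\bZ$ is arbitrary,
\item $k=2m+1$ if $\bY$ and $\bZ$ are both arbitrary.
\end{enumerate}
\end{theorem}

Section~\ref{sec:Jordan} shows that the first inequality in \eqref{eq:theta} is attained in cases 1 and 2.

\begin{proof}
The second inequality follows from the concavity of the sine. For the first, we may assume that $\theta>0$ and $k\beta_1<\pi/2$. Then $\beta_k\le k\beta_1<\pi/2$ by Theorem~\ref{th:main}.

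We use complex vectors, which does not change the norm in \eqref{eq:minimax}. As $\by$ runs over $\range(\bP)=\ker(\bY^*)$, the vector $\bw=\bH\by$ runs over $\mathcal S=\ker(\bY^*\bH^{-1})$, and $\langle\bB\by,\by\rangle_\bH=\bw^*\bP\bA\bw$. This equals $\bw^*\bA\bw$ on a subspace $\mathcal S_0$. In cases 1 and 2 we can take $\mathcal S_0=\mathcal S$, because $\bw^*\bA\bZ=\mathbf 0$ there. In case 3 we take $\mathcal S_0=\mathcal S\cap\ker(\bY^*\bA)$.

In cases 2 and 3 the codimension of $\mathcal S_0$ is less than $k$. So $\mathcal S_0$ contains a nonzero combination of the first $k$ eigenvectors, and one of the last $k$. In case 1 it contains $\bz_k$ and $\bz_{n+1-k}$. Since $\bw^*\bA\bw=\bw^*\bM\bw-\ii\,\bw^*(\ii\bN)\bw$, the field of values of $\bB$ contains two points of the open right half-plane, with arguments at most $-(\pi/2-\beta_k)$ and at least $\pi/2-\beta_k$.

By \eqref{eq:minimax}, a nonzero multiple of this field of values lies in the disc with center $1$ and radius $\sqrt{1-\theta}$. That disc is seen from the origin under the angle $2\arcsin\sqrt{1-\theta}$. Hence $\pi/2-\beta_k\le\arcsin\sqrt{1-\theta}$, that is, $\theta\le\sin^2\beta_k\le\sin^2(k\beta_1)$.
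\end{proof}

Theorem~\ref{th:theta} concerns one step, and GMRES without restarts can be faster than $\theta$ suggests. The absence of gaps restricts it as well. With the ideal preconditioner $\bM^{-1}$, a bounded number of iterations still requires $\dim\mathcal Z_\tau$ to be at least proportional to $\rho$.

\begin{theorem}\label{th:full}
Let $\bA$ be doubly dominant, let $\bH=\bM^{-1}$, and deflate $\mathcal Z_\tau$ orthogonally, with $m=\dim\mathcal Z_\tau<n$. If
$8^i(m/2+1)\le\sqrt{1+\rho^2}$, then there is a real initial residual for which WPD-GMRES without restarts gives $\|\br_i\|_\bH>\frac12\|\br_0\|_\bH$.
\end{theorem}

\begin{proof}
The vectors $\bM\bz_l$, for $m/2<l\le n-m/2$, form an $\bH$-orthonormal basis of eigenvectors of $\bB$, with eigenvalues $1-\ii\mu_l$. Consider the moduli $\sigma_l$ for $m/2<l\le\lceil n/2\rceil$. By Corollary~\ref{cor:size}, the first is at least $8^i$ and each of the others is at least half of its predecessor. The last is less than $2$: for odd $n$ it equals $1$, and for even $n$ we have $\pi-\beta_{n/2}\le2\beta_{n/2}$.

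Start from the first modulus, and pass each time to the first one that is at least four times smaller. Each passage divides the modulus by less than $8$. We obtain eigenvalues $\chi_0,\dots,\chi_i$ with $|\chi_{t+1}|\le|\chi_t|/4$. Their Lagrange polynomials $\Lambda_t$ satisfy
\[
\Lambda:=\sum_t|\Lambda_t(0)|\le\prod_{l\ge1}\frac1{1-4^{-l}}\cdot\Bigl(1+\frac13+\frac1{3\cdot15}+\dots\Bigr)<\frac{16}{11}\cdot\frac{11}{8}=2 .
\]
Let $\by_t$ be a real $\bH$-unit vector in the sum of the eigenspaces of $\chi_t$ and $\bar\chi_t$, and put $\br_0=\sum_t|\Lambda_t(0)|^{1/2}\by_t$. Then $\|\br_0\|_\bH^2=\Lambda$. The residual polynomial $p$ is real and has degree at most $i$, so
\[
1=\Bigl|\sum_t\Lambda_t(0)p(\chi_t)\Bigr|^2\le\Lambda\sum_t|\Lambda_t(0)|\,|p(\chi_t)|^2=\Lambda\,\|\br_i\|_\bH^2 .
\]
Therefore $\|\br_i\|_\bH/\|\br_0\|_\bH\ge1/\Lambda>1/2$.
\end{proof}

\section{Examples}

We revisit two of the test problems of \cite{SS}. The first shows that the bounds are attained. The second leads to the version of Theorem~\ref{th:main} for differential operators.

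\subsection{Illustration: Jordan block}\label{sec:Jordan}

Let $\bJ$ have ones on the superdiagonal and zeros elsewhere. The matrix $\bA=\bI-\alpha\bJ$ is doubly dominant for $0<\alpha\le1$. Changing the sign of every other unknown turns it into the matrix $\bI+\alpha\bJ$ used in \cite{SS}. The Hermitian matrix $\cos\beta\,\bM-\sin\beta\,\ii\bN$ is tridiagonal and Toeplitz, with diagonal $\cos\beta$ and off-diagonal entries of modulus $\alpha/2$. It follows that
\[
\cos\beta_j=\alpha\cos\frac{j\pi}{n+1},\qquad 1\le j\le n .
\]
Take $\alpha=1$. Then $\beta_k=k\pi/(n+1)=k\beta_1$, so Theorem~\ref{th:main} is an equality for $j=1$ and every $k\le n$. The first bound on $\dim\mathcal Z_\tau$ in Corollary~\ref{cor:size} is an equality whenever $\tau$ is one of the $\mu_k$. A direct sum of $j$ copies of this matrix satisfies $\beta_{j+1}=2\beta_j$, so the theorem is also sharp for $k=2$ and every $j$.

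Now let $\bH=\bM^{-1}$. If $\bB-\bI$ is $\bH$-skew-Hermitian with norm $\mu_k$, then $\theta\ge1/(1+\mu_k^2)=\sin^2(k\beta_1)$, and the first inequality in \eqref{eq:theta} is an equality. In case 1 of Theorem~\ref{th:theta} this holds with $k=m/2+1$.

For case 2, let $2m<n$ and $\bZ=\bA^{-1}\bM[\re\bz_1,\dots,\re\bz_m]$. Then $\range(\bP)$ is spanned by the $\bH$-orthogonal vectors $\bM\im\bz_l$, $l\le m$, and $\bM\bz_l$, $m<l\le n-m$. Since $\bN\im\bz_l=-\mu_l\bM\re\bz_l$ is annihilated by $\bP$, the former are fixed by $\bB$. The latter are eigenvectors with eigenvalues $1-\ii\mu_l$. So equality holds with $k=m+1$.

\begin{remark}
Neither part of the hypothesis can be dropped. For $1<t<2$, the pd matrix
$\bigl(\begin{smallmatrix}t^2&-t^2\\0&1\end{smallmatrix}\bigr)$
has the right signs and nonnegative row sums, but one column sum is negative. Here $\cos\beta_1=t/2$ and $\beta_2=\pi-\beta_1$, so $\beta_2/\beta_1$ exceeds $2$ and is unbounded as $t\to2$. Next, let $\mathbf C$ be the cyclic shift with one sign reversed. The pd matrix $\bI-\mathbf C$ is diagonally dominant by rows and by columns, but it has a positive off-diagonal entry. Its angles are $\beta_j=(2j-1)\pi/(2n)$, so $\beta_2=3\beta_1$.
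\end{remark}

\subsection{Illustration: Convection-Diffusion-Reaction}\label{sec:CDR}

Let $\Omega\subset\R^d$ be bounded and open. Consider the operator
$-\operatorname{div}(\nu\nabla u)+\ba\cdot\nabla u+c_0u$
with homogeneous Dirichlet conditions. The coefficients are real, measurable and bounded. The viscosity $\nu$ is a symmetric and uniformly positive definite matrix, $c_0\ge0$, and $\operatorname{div}\ba=0$ in the sense of distributions. On the complex space $H^1_0(\Omega)$, put
\[
\mathfrak m(u)=\int_\Omega\nu\nabla u\cdot\nabla\bar u+c_0|u|^2,\qquad
\mathfrak k(u)=\im\int_\Omega\bar u\,\ba\cdot\nabla u .
\]
The form $\mathfrak k$ is compact relative to $\mathfrak m$. The eigenvalues of the pencil are $\pm\ii\mu_j$, where
\begin{equation}\label{eq:maxmin}
\mu_j=\sup_{\dim E=j}\ \min_{u\in E\setminus\{0\}}\frac{\mathfrak k(u)}{\mathfrak m(u)}\ge0 .
\end{equation}

\begin{theorem}\label{th:pde}
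Under these assumptions, $\mu_{j+k-1}\ge\mu_j/k$ for all $j,k\ge1$. For $j=1$, the constant $1/k$ is the best one valid for all coefficients, for every $k$ and in every dimension $d$.
\end{theorem}

\begin{proof}
Assume $\mu_j>0$ and let $0<\mu<\mu_j$. By density there is $E\subset C_c^\infty(\Omega)$ of dimension $j$ with $\mathfrak k(u)>\mu\,\mathfrak m(u)$ for all nonzero $u\in E$.

Let $z_l$ be the eigenfunctions with $\mu_l>0$ and $l\le j+k-2$. By the eigenvalue equation and an integration by parts, $v\in H^1_0(\Omega)$ is $\mathfrak m$-orthogonal to $z_l$ if and only if $\int_\Omega v\,\ba\cdot\nabla\bar z_l=0$. These functionals are bounded in the supremum norm. Theorem~\ref{th:maps}, with $\delta=1/2$, gives $u\in E\setminus\{0\}$ and a $k$-admissible $f$ such that $v=f\circ u\in H^1_0(\Omega)$ is orthogonal to all these $z_l$.

Define $T(\psi)=\int_\Omega(u^*\psi)(\ba)\,dx$, where $u^*\psi$ is the pullback of $\psi$. Then
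$T(d\phi)=\int_\Omega\ba\cdot\nabla(\phi(u)-\phi(0))=0$. Lemma~\ref{lem:area} thus says that $\mathfrak k(f_\varepsilon\circ u)\to\mathfrak k(u)$. Since $f_\varepsilon$ is $\sqrt k$-Lipschitz and fixes $0$, we also have $\mathfrak m(f_\varepsilon\circ u)\le k\,\mathfrak m(u)$. The functions $f_\varepsilon\circ u$ converge to $v$ uniformly, and weakly in $H^1_0(\Omega)$. Hence
\[
\mathfrak k(v)=\mathfrak k(u)>\mu\,\mathfrak m(u)\ge\frac\mu k\,\mathfrak m(v).
\]
It follows that $\mu_{j+k-1}>\mu/k$, and we let $\mu$ increase to $\mu_j$.

For sharpness, take $c_0=0$. If $d=1$, $\Omega=(0,1)$ and $\nu=\ba=1$, the substitution $u=e^{\ii x/(2\mu)}\phi$ turns $\mu\,\mathfrak m(u)-\mathfrak k(u)$ into $\mu\int\bigl(|\phi'|^2-|\phi|^2/(4\mu^2)\bigr)$. So $\mu_k=1/(2\pi k)=\mu_1/k$.

If $d\ge2$, let $\Omega=(0,1)\times(-2,2)^{d-1}$. In the channel $(0,1)\times(0,1/k)^{d-1}$, put $\nu=1$ and let $\ba$ be the first coordinate vector. Outside it, put $\nu=\epsilon$ and $\ba=\mathbf 0$. Omitting the energy outside the channel can only increase the positive eigenvalues, and it leaves a problem with Neumann conditions on the channel walls. By the same substitution, the first $k$ eigenvalues of that problem are $1/(2\pi l)$, $l=1,\dots,k$. Thus $\mu_k\le1/(2\pi k)$. Extending the one-dimensional eigenfunction with a cutoff outside the channel gives $\liminf_{\epsilon\to0}\mu_1\ge1/(2\pi)$.
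\end{proof}

\begin{remark}
By \eqref{eq:maxmin}, the eigenvalues of any convergent conforming finite element discretization tend to the $\mu_j$. For fixed $j$ and $k$, the inequality therefore holds for the discrete pencil up to a term that vanishes with the mesh size, whatever the signs of the matrix entries. The bound is the best one that is uniform in the coefficients, but a particular problem may be far from it. The eigenvalues reported in \cite{SS}, for constant viscosity in the plane, decay roughly like $j^{-1/2}$, so deflation gains even less there.
\end{remark}

\section{Conclusions}

For doubly dominant matrices, and for the convection-diffusion-reaction operators of Section~\ref{sec:CDR}, a large eigenvalue of the pencil always comes with a harmonic series of others: the $k$th angle is at most $k$ times the first, and for the operator $\mu_k\ge\mu_1/k$. The wide gap that would make spectral deflation cheap cannot occur. For the matrices, orthogonal deflation of $m$ vectors cannot improve the one-step factor of WPD-GMRES beyond $(m+1)^2$ times the value $1/(1+\rho^2)$ that is guaranteed by the preconditioner $\bM^{-1}$ alone.

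We have shown that Theorem~\ref{th:main} is sharp for $j=1$ and for $k=2$. We do not know whether it can be strengthened to $\beta_{jk}\le k\beta_j$, as direct sums of Jordan blocks suggest. We also make no claim of sharpness for case 3 of Theorem~\ref{th:theta} or for Theorem~\ref{th:full}.

\end{document}
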